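\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\Key}{\mathsf{Key}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\pp}{\mathsf{pp}}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}

\title{Can More Private Data Replace Public Pretraining?}
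\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Public pretraining helps differentially private training far more than it helps ordinary training. Ganesh et al.\ explained this with a hand-made loss on which private training from scratch needs polynomially more examples. This leaves open whether public data is ever indispensable for training a neural network, or only saves data. We show that it can be indispensable, assuming that learning with errors is hard. We construct a classification task that a randomly initialized convolutional network with one hidden ReLU layer learns to vanishing error from \emph{one gradient step on one public example}, followed by DP-SGD on the output layer. Without that example, every polynomial-time $(\eps,\delta)$-private algorithm has accuracy at most $1/2+n\delta+\negl$, for any polynomial number $n$ of examples and whatever model it outputs. The term $n\delta$ is optimal up to a constant. If privacy is not required, the same network learns the task from scratch. The separation extends to out-of-distribution public data, and to fully connected networks pretrained by one full-batch step.
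\end{abstract}

\section{Introduction}

Trained models can reveal their training examples, and differential privacy (DP) \cite{DMNS} is the standard protection. Its cost in accuracy depends heavily on where training starts. On a table-to-text benchmark, public pretraining adds about 4 BLEU points to a non-private model and about 39 points to a model trained with $\eps=8$ \cite{LTLH}. Large gains also appear in vision \cite{TB,DBHSB}. But public data is not always available, and it raises privacy concerns of its own \cite{TKC}. So one would like to know whether more private data, or a better private algorithm, can always take its place.

Ganesh, Haghifam, Nasr, Oh, Steinke, Thakkar, Thakurta and Wang \cite{GHN} proposed that training has two phases. The first selects a basin of a non-convex loss and tolerates almost no privacy noise. The second solves an easy problem inside that basin. They built a loss on which $p$ public examples followed by $p^2$ private ones succeed, although neither set suffices alone. Their theorem stops short of the hypothesis in three ways. As they point out, $p^5$ private examples make the public data unnecessary. The same separation holds for a convex quadratic, so non-convexity is not its cause. Finally, the loss is not that of a neural network, and the lower bound does not let the learner change its model.

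We close all three gaps, under the learning with errors (LWE) assumption with a polynomial modulus. Table~\ref{tab:main} summarizes the result. Its three positive entries are achieved by gradient descent on a one-hidden-layer ReLU network with Gaussian initialization. Its negative entry holds for all efficient algorithms and all polynomial sample sizes. In particular, \emph{gradient descent on a shallow ReLU network can learn tasks that no efficient private algorithm can learn.}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & $\eps=\infty$ & $\eps=1/2,\ \delta=2^{-\lambda}$\\
\hline
one public example & $O(1/\lambda)$ & $O(1/\lambda)$\\
no public example & $O(1/\lambda)$ & $\ge 1/2-\negl(\lambda)$\\
\hline
\end{tabular}
\caption{Test error on our task with $\poly(\lambda)$ time and private examples.}
\label{tab:main}
\end{table}

The mechanism is as follows. Each example carries a decryption key, and its label is encrypted so that almost any \emph{other} example's key can read it. Decryption is a function of an inner product, so a ReLU layer whose filters point along a key can decrypt. These directions are the good basins. One gradient step copies one example's key into the filters, and what remains is a convex problem. On the other hand, any efficiently produced model that can decrypt points to an individual training example. Thus there are exponentially many good basins, but choosing one exposes somebody.

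\mypar{Main contributions} Theorem~\ref{thm:main} proves the separation with a single in-distribution public example. Its lower bound covers every architecture, optimizer and noise schedule, and allows $\eps$ as large as $\lambda/4$. Theorem~\ref{thm:ood} treats distribution shift. It gives a task for which one unlabeled example from a distant distribution suffices, while labeled public data from a nearly identical distribution is useless. Theorem~\ref{thm:fc} gives the separation for fully connected networks. We also explain why no such separation exists for convex Lipschitz losses, or against computationally unbounded algorithms. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Other Related Work}

For worst-case convex problems and for Gaussian estimation, public data gives little beyond what one of the two data sources gives alone \cite{LLHR,UMBGA,STU}. Over infinite domains, some easily learned classes are not privately learnable at all \cite{ALMM,MSY}, and public data restores learnability for VC classes \cite{ABM}. These impossibility results cannot apply to models of bounded description length, since a finite class $\mathcal H$ is privately learnable from $O(\log|\mathcal H|)$ examples \cite{KLNRS}. Xu and Chen \cite{XC} analyze DP-SGD and public pretraining on two-layer networks. Their bounds concern that particular algorithm.

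The closest computational results are by Bun and Zhandry \cite{BZ} and by Bun, Cohen and Desai \cite{BCD}. They separate efficient private learning from efficient PAC learning and online learning, respectively. Their non-private learners are distribution-free, which ours is not. But those learners are written for a particular order-revealing or function-revealing encryption scheme, and the assumptions are stronger than LWE. SGD can emulate any efficient learner on a network whose wiring and initial weights are engineered for the purpose \cite{AS,AKMSS}. Our networks are standard and start from independent Gaussians.

The link between privacy and traitor tracing is due to Dwork et al.\ \cite{DNRRV}. Goyal, Koppula and Waters \cite{GKW} built collusion-resistant tracing from LWE. If a purpose-built learner is allowed, these works already suggest placing a key in each example. The difficulty here is to tolerate unboundedly many keys while keeping decryption simple enough for gradient descent to find. The lattice scheme of \cite{LPSS} decrypts by an inner product, but its dimension grows with the number of keys tolerated.

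We borrow several ingredients. Our keys and ciphertexts are a variant of the inner-product predicate encryption of Agrawal, Freeman and Vaikuntanathan \cite{AFV}, written with gadget matrices as in \cite{BGG}. Its security proof follows \cite{ABB,AFV}. Combining such a scheme with a hidden tracing structure is the plan of \cite{GKW}. Scanning through users one at a time is standard \cite{BSW}, and second-moment arguments for tracing appear in \cite{KMUZ,KMUW}. Klivans and Sherstov \cite{KS} used the shallowness of lattice decryption to prove hardness of non-private learning. Training by one large step followed by fitting the output layer is a common model of feature learning \cite{DLS,BESWWY}.

\subsection{Background on differential privacy and LWE}

\begin{definition}[Differential Privacy \cite{DMNS}]
An algorithm $\calA$ is $(\eps,\delta)$-DP if $\Pr[\calA(D)\in O]\le e^\eps\Pr[\calA(D')\in O]+\delta$ for every event $O$ and all datasets $D,D'$ that differ in one entry. An algorithm with additional public input must satisfy this for each fixed value of that input.
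\end{definition}

We use single-pass DP-SGD \cite{BST,ACG} on $\R^N$. Start at $a^{(1)}=0$. At each step $t\le T$, take a fresh batch of $n_b=\lceil\sqrt{8N\ln(2/\delta)}/\eps\rceil$ examples. Clip their subgradients to norm $C$, average them, and add noise from $\mathcal N(0,(C^2/N)I)$ to obtain $\hat g_t$. Set $a^{(t+1)}=a^{(t)}-\eta\hat g_t$. The output $\bar a$ is the average of $a^{(1)},\dots,a^{(T)}$. Its guarantee is standard.

\begin{lem}\label{lem:sgd}
For $\eps,\delta\in(0,1)$, DP-SGD is $(\eps,\delta)$-DP. Suppose the examples are i.i.d.\ and their losses are convex and $C$-Lipschitz. Then for every $a^*$, the population loss $\calL$ satisfies
\[
\Ex\,\calL(\bar a)\le\calL(a^*)+\frac{\|a^*\|_2^2}{2\eta T}+\eta C^2 .
\]
\end{lem}
\begin{proof}
Each example enters one step, which is a Gaussian mechanism of sensitivity $2C/n_b$ \cite[Theorem A.1]{DR}. Later steps are post-processing. For utility, $\hat g_t$ is unbiased and $\Ex\|\hat g_t\|_2^2\le2C^2$. Hence
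$\Ex\|a^{(t+1)}-a^*\|_2^2\le\Ex\|a^{(t)}-a^*\|_2^2-2\eta\,\Ex[\calL(a^{(t)})-\calL(a^*)]+2\eta^2C^2$.
Sum over $t$ and use convexity.
\end{proof}

Throughout, $\lambda$ is a sufficiently large integer, and $\negl(\lambda)$ denotes a quantity that is $\lambda^{-\omega(1)}$. In lower bounds, an \emph{efficient} algorithm is a randomized circuit of size $\poly(\lambda)$. An efficient learner outputs a classifier $f$ as a circuit, which may itself be randomized. We write $\err_\tau(f)=\Pr_{(x,y)\sim\tau}[f(x)\ne y]$. Two distributions are \emph{indistinguishable} if every efficient test has negligible advantage between them.

Let $q$ be the least prime above $\lambda^{11}$. We represent $\Z_q$ by the integers in $(-q/2,q/2)$, and absolute values refer to these representatives. Let $\chi$ be $\mathcal N(0,\lambda)$ rounded to the nearest integer and conditioned to lie in $[-\lambda,\lambda]$.

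\begin{assumption}[LWE \cite{Regev}]\label{as:lwe}
Let $n=\poly(\lambda)$. Draw $s,\alpha_1,\dots,\alpha_n$ uniformly from $\Z_q^\lambda$ and $e_1,\dots,e_n$ from $\chi$, all independently. Then $(\alpha_i,\ip{s}{\alpha_i}+e_i \bmod q)_{i\le n}$ is indistinguishable from uniform.
\end{assumption}

By \cite{Regev}, this holds unless polynomial-size quantum circuits approximate worst-case lattice problems within a fixed polynomial factor.

\section{Necessity of public pretraining for neural networks}\label{sec:construct}

We begin with a single public example from the private distribution. Sections~\ref{sec:ood} and~\ref{sec:fc} vary the public data and the architecture.

\subsection{Pretraining on one in-distribution example}\label{sec:id}

An input $x=(x_1,\dots,x_M)$ consists of $M=2q^3+1$ patches. Each patch is a vector of $d$ integers from $(-q/2,q/2)$, where $d\le q$ is fixed below. Let $\calX$ be the set of inputs. The model is a convolutional network of width $N=q^4$ with average pooling:
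\[
f_\theta(x)=\sum_{j=1}^N a_jh_j(x),\qquad h_j(x)=\frac1M\sum_{i=1}^M\relu(\ip{w_j}{x_i}+b_j).
\]
It predicts the sign of $f_\theta(x)$, and it is trained with the hinge loss $\max\{0,1-yf_\theta(x)\}$. The algorithm $\calA_{mixed}$ has three steps.
\begin{enumerate}
\item \emph{Initialize} all parameters as independent centered Gaussians. The standard deviation is $q^{-7}$ for filter coordinates, $M$ for biases, and $q^{-10}$ for output weights.
\item \emph{Pretrain} by one gradient step of size $Mq^{10}$ on the public example.
\item \emph{Fine-tune} a new output layer on the private examples, with the hidden layer frozen. Use DP-SGD with $C=q^9$, $\eta=q^{-19}$ and $T=q^{28}$.
\end{enumerate}
The number of private examples used is $n_0=Tn_b=\poly(\lambda)\cdot\sqrt{\ln(2/\delta)}/\eps$. We have not tried to optimize any exponent.

\subsection{Construction}\label{sec:construction}

Appendix~\ref{app:notation} lists the notation. Set
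\[
m=\lceil6\lambda\log_2q\rceil,\quad L=2\lambda+2,\quad d=1+(L+1)m,\quad E=3m^9,\quad\Delta=2E+1 .
\]
Since $m=O(\lambda\log\lambda)$, we have $L\le m$, $d\le q$ and $2\lambda\Delta+E<q/2$.

\mypar{Tags and attributes} Each key will have a \emph{tag} $z$, and each ciphertext an \emph{attribute} $K$. These are vectors in $\Z_q^L$ of the form
\[
z=(1,\zeta_0,\zeta,\alpha),\qquad K=(\kappa_0,1,r,\kappa),
\]
where $\zeta_0,\kappa_0\in\Z_q$, $\ \zeta,\alpha,\kappa\in\Z_q^\lambda$ and $r\in\{0,1\}^\lambda$. Thus
\[
\ip zK=\kappa_0+\zeta_0+\ip r\zeta+\ip\kappa\alpha\in\Z_q .
\]
A key will be useful on a ciphertext when $|\ip zK|>\lambda^2$, and useless otherwise.

\mypar{Keys and ciphertexts} Let $G\in\Z_q^{\lambda\times m}$ be $I_\lambda\otimes(1,2,\dots,2^{\lceil\log_2q\rceil-1})$, padded with zero columns. For $t\in\Z_q$, binary expansion gives a matrix $Z(t)\in\{0,1\}^{m\times m}$ with $GZ(t)=tG \bmod q$.

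Sample $A\in\Z_q^{\lambda\times m}$ together with a lattice trapdoor (Lemma~\ref{lem:lattice}). Sample uniform $B_1,\dots,B_L\in\Z_q^{\lambda\times m}$ and $v\in\Z_q^\lambda$. Write $\pp=(A,B_1,\dots,B_L,v)$.

\begin{itemize}
\item $\Key(z)$. Let $B_z=\sum_iB_iZ(z_i)$. Use the trapdoor to sample a discrete Gaussian $(k,k')\in\Z^{2m}$ of parameter $m^4$ subject to $Ak+B_zk'=v \bmod q$. Output the integer vector
\[
u=(1,\,-k,\,-Z(z_1)k',\dots,-Z(z_L)k')\in\Z^d .
\]
The key is \emph{valid} if the equation holds and $\|(k,k')\|_2\le m^4\sqrt{2m}$. This fails with negligible probability, and in that case we output $u=0$ instead. We always have $\|u\|_1\le1+Lm\cdot2m^5\le3m^7$.

\item $\Enc(K,\mu)$, for a \emph{topic} $\mu\in[2\lambda]$. Draw a shift $\sigma$ uniformly from $\{t\in\Z_q:|t|>\lambda^2\}$, and let $\tilde K=K-(\sigma,0,\dots,0)$. Draw uniform $s\in\Z_q^\lambda$ and $R_1,\dots,R_L\in\{\pm1\}^{m\times m}$, and draw $(e_*,e)\sim\chi^{1+m}$. Output
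\[
c=\Big(\ip vs+e_*+\mu\Delta,\ \ A^\top s+e,\ \ \big((B_i+\tilde K_iG)^\top s+R_i^\top e\big)_{i\le L}\Big)\in\Z_q^d .
\]
This procedure needs $\pp$ but not the trapdoor.
\end{itemize}

Since $z_1=1$, we have $\sum_i(B_i+\tilde K_iG)Z(z_i)=B_z+(\ip zK-\sigma)G$. Each coordinate of $c$ carries noise of magnitude at most $m\lambda$. So a valid key satisfies
\begin{equation}\label{eq:dec}
\ip uc\equiv\mu\Delta+\bar e-(\ip zK-\sigma)\ip s{Gk'}\pmod q,\qquad|\bar e|\le E,
\end{equation}
where $\bar e$ does not depend on $s$. The inner product therefore reveals $\mu$ whenever $\sigma=\ip zK$.

\mypar{The data distribution} Draw a label map $g:[2\lambda]\to\{\pm1\}$ by choosing $g(2),g(4),\dots,g(2\lambda)$ independently and uniformly, and setting $g(2t-1)=-g(2t)$. Together with $\pp$ and the trapdoor, this defines a random distribution $\tau$. Let $P=q^3$. An example from $\tau$ is drawn as follows.
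\begin{enumerate}
\item Draw $(z,K)$ uniformly subject to $\ip zK=0$, and draw a uniform topic $\mu$.
\item Draw $u\sim\Key(z)$ and independent $c_1,\dots,c_P\sim\Enc(K,\mu)$.
\item Output $x=(u,c_1,-c_1,\dots,c_P,-c_P)$ and $y=g(\mu)$.
\end{enumerate}
The constraint in the first step can be solved uniquely for $\kappa_0$ or for $\zeta_0$. So $z$ and $K$ are each marginally uniform, and either is easy to sample given the other. The constraint stops a classifier from decrypting a test input with that input's own key. The signs in the last step make the patches sum to $u$, which is what a gradient step will pick up.

\subsection{Analysis}

In all our lower bounds, the expectation includes the random choice of the task. In particular, for each algorithm some fixed task satisfies the bound.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:lwe}, the task $\tau$ has the following properties.
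\begin{enumerate}
\item[(1)] Let $n=\poly(\lambda)$, $\eps\le\lambda/4$ and $\delta\ge0$. Every efficient $(\eps,\delta)$-DP algorithm $\calA_{priv}$ satisfies
\[
\Ex_{\tau,\,D\sim\tau^n}\big[\err_\tau(\calA_{priv}(D))\big]\ge\frac12-n\delta-\negl(\lambda).
\]
Every algorithm $\calA_{pub}$, with no limit on privacy loss or running time, satisfies
\[
\Ex_{\tau,\,D\sim\tau^{n_{pub}}}\big[\err_\tau(\calA_{pub}(D))\big]\ge\frac12-\frac{n_{pub}}{2\lambda}.
\]
\item[(2)] Let $\eps,\delta\in(0,1)$. The algorithm $\calA_{mixed}$ is $(\eps,\delta)$-DP in its private examples. For every realization of $\tau$, it has expected error $O(1/\lambda)$ given one public example and $n_0$ private examples from $\tau$.
\end{enumerate}
\end{thm}

The task is fixed before the polynomial $n$ is chosen. So $n$ may exceed the input dimension, the network size and $n_0$ by any polynomial factor. When privacy is not required, one can run $\calA_{mixed}$ with a private example in place of the public one. This gives all of Table~\ref{tab:main}.

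\begin{proof}[Proof Sketch of Theorem~\ref{thm:main}]
For (2), consider a neuron with a large positive bias. It is active on all patches of the public example, so the gradient of its filter is proportional to the key $u$. After the step, such neurons compute ReLUs of $\ip u{x_i}$ with many different thresholds. An output layer can combine them into a periodic function that reads the label from \eqref{eq:dec}. About a $1/q$ fraction of the ciphertexts in a test input have the right shift and vote for the label. The other votes have mean zero, and pooling averages them out.

For (1), change the $n$ training tags one at a time into tags that are useless for the test attribute $K$. At the end, the classifier has no advantage, because the encryption is secure. We must show that each change costs only about $2\delta$, however large $\eps$ is. The obstacle is that the tags already changed depend on $K$. Using LWE, we replace them by tags that are useless for a whole family of $2^\lambda$ attributes, of which $K$ is an independent random member. The effect of the next change is then a correlation between the classifier and one tag, averaged over this family. For a tag outside the training set, that correlation is exponentially small. Privacy carries the bound over to a tag inside the training set.
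\end{proof}

\mypar{The role of $\delta$} The term $n\delta$ is tight up to a constant. Suppose $n>n_0$ and $n\delta\le1$. With probability $n\delta$, treat a random private example as public and run $\calA_{mixed}$ on the others. Otherwise, guess labels at random. Selecting the example is $(0,\delta)$-DP, so the whole procedure is $(\eps,2\delta)$-DP. Its error is $1/2-(1/2-o(1))n\delta$. On this task, then, an efficient algorithm can do no better, up to constants, than to publish somebody's record with the probability that $\delta$ allows.

\mypar{Convex losses} Consider a convex loss with efficiently computable subgradients. Suppose its dimension, its Lipschitz constant and the norm of a good solution are polynomially bounded. By Lemma~\ref{lem:sgd}, DP-SGD from scratch competes with that solution using polynomial time and data. So the non-convexity of the hidden layer is essential for a separation of this kind, as the two-phase hypothesis of \cite{GHN} suggests.

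\mypar{Unbounded computation} The proof of (2) exhibits an accurate classifier that is determined by $u$ and $g$, and hence by $\poly(\lambda)$ bits. The exponential mechanism finds one from $\poly(\lambda)$ private examples \cite{KLNRS}. The same argument applies to any model with a description of polynomial length. So the restriction to efficient algorithms cannot be removed.

\subsection{Pretraining on out-of-distribution public data}\label{sec:ood}

One might expect public data to be more useful the closer it is to the private data. The next theorem shows that the order can be completely reversed.

\begin{thm}\label{thm:ood}
Under Assumption~\ref{as:lwe}, for every $\rho=\rho(\lambda)\in(0,1]$ there is a random triple $(\tau_{priv},\tau_{near},\tau_{far})$ of distributions on $\calX\times\{\pm1\}$ with the following properties. The total variation distance from $\tau_{priv}$ is at most $\rho$ for $\tau_{near}$, and at least $1-q^{-\lambda}$ for $\tau_{far}$. With error measured on $\tau_{priv}$:
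\begin{enumerate}
\item[(1)] Let $n=\poly(\lambda)$ and $\eps\le\lambda/4$. Every efficient $(\eps,\delta)$-DP algorithm with $n$ private examples from $\tau_{priv}$ and polynomially many public examples from $\tau_{near}$ has expected error at least $1/2-n\delta-\negl(\lambda)$. Every algorithm that sees only examples from $\tau_{far}$ has expected error $1/2$.
\item[(2)] Given one public example from $\tau_{far}$ and $n_0$ private examples from $\tau_{priv}$, the algorithm $\calA_{mixed}$ has expected error $O(1/\lambda)$.
\end{enumerate}
\end{thm}

Here only a $\rho$ fraction of the private examples keep their keys. Examples from $\tau_{near}$ have no key, and examples from $\tau_{far}$ have nothing else. Replacing $n_{pub}$ examples from $\tau_{near}$ by examples from $\tau_{priv}$ changes the error by at most $\rho\,n_{pub}$. Hence the number of \emph{in-distribution} public examples required can also be made any fixed polynomial.

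\subsection{Fully connected networks}\label{sec:fc}

Neither weight sharing nor a batch size of one is needed if more public inputs are available. Consider the network $f_\theta(x)=\sum_ja_j\relu(\ip{w_j}x+b_j)$ with the hinge loss.

\begin{thm}\label{thm:fc}
Under Assumption~\ref{as:lwe}, there is a random distribution $\tau'$ on labeled integer vectors, with dimension and entries bounded by $\poly(\lambda)$, such that:
\begin{enumerate}
\item[(1)] The bound on $\calA_{priv}$ in Theorem~\ref{thm:main} holds for $\tau'$. Every algorithm that sees only unlabeled inputs has expected error $1/2$.
\item[(2)] A fully connected network of width $\poly(\lambda)$ with Gaussian initialization reaches expected error $O(1/\lambda)$ when trained as follows. Take one full-batch gradient step on $n_{pub}=\poly(\lambda)$ public inputs from $\tau'$, using either their true labels or the constant label $1$. Then fit a new output layer by $(\eps,\delta)$-DP-SGD on $\poly(\lambda)\sqrt{\ln(2/\delta)}/\eps$ private examples, for any $\eps,\delta\in(0,1)$.
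\end{enumerate}
\end{thm}

The idea is that many neurons of a wide network are activated by exactly one example in the batch. Each such neuron copies that example.

\section{Discussion}

Under LWE, no general method turns gradient-based training into private training with polynomial overhead in data and time, even for one hidden layer. On our tasks the obstacle lies entirely in the first gradient step. That step must reveal an individual, while every later step can be private. Public data helps by supplying an individual who may be revealed.

These are existence results. The distributions are cryptographic, the polynomials are very large, and the initialization scales and step sizes are chosen for the proof. We do not claim that the gap on current benchmarks has this cause, and we report no experiments. It would be interesting to obtain the separation for SGD with a constant step size on all layers, or for fully connected networks with a constant number of public examples. Theorem~\ref{thm:ood} also raises the question of how to measure the value of a public dataset, since total variation distance from the private data does not do so.

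\appendix

\section{Notation Reference}\label{app:notation}

\begin{center}
\begin{tabular}{|c|l|}
\hline
\textbf{Notation} & \textbf{Meaning}\\ \hline
$\lambda,\ q,\ \chi$ & LWE dimension, modulus and noise distribution\\
$z,\ K,\ L$ & tag, attribute, and their common length\\
$u,\ c,\ d$ & key, ciphertext, and their common length\\
$\mu,\ g,\ \sigma$ & topic, label map, and shift of a ciphertext\\
$E,\ \Delta$ & bound on decryption noise, and spacing between topics\\
$P,\ M=2P+1$ & number of ciphertexts and of patches in an input\\
$w_j,\ b_j,\ a_j,\ h_j$ & filter, bias, output weight and output of neuron $j\le N$\\
$\calL,\ \err$ & population hinge loss and classification error\\
\hline
\end{tabular}
\end{center}

\section{Missing Details from Section~\ref{sec:construct}}\label{app:proofs}

Our efficient algorithms are circuits, so a reduction may hard-wire the worst choice of a hybrid index, or of any data drawn independently of its challenge. The negligible terms below are therefore uniform over such choices.

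\subsection{Properties of keys and ciphertexts}

For $W\in\Z_q^{\lambda\times2m}$ of rank $\lambda$, let $\calD(W,v)$ be the distribution on $\{\xi\in\Z^{2m}:W\xi=v\bmod q\}$ with mass proportional to $\exp(-\pi\|\xi\|_2^2/m^8)$. We use the following published facts. ``Close'' means within negligible total variation distance.

\begin{lem}[\cite{GPV,AP,CHKP,ABB,MP}]\label{lem:lattice}
With the parameters of Section~\ref{sec:construction}:
\begin{enumerate}
\item[(a)] One can efficiently sample a matrix $A\in\Z_q^{\lambda\times m}$ of rank $\lambda$, close to uniform, together with a trapdoor. Given the trapdoor, any $B\in\Z_q^{\lambda\times m}$ and any $v$, one can efficiently sample close to $\calD([A|B],v)$. The sample has norm at most $m^4\sqrt{2m}$ except with negligible probability.
\item[(b)] Given any $A$ and $v$, any nonzero $t\in\Z_q$, and any $R\in\Z^{m\times m}$ of operator norm at most $m^3$, one can efficiently sample close to $\calD([A\,|\,AR+tG],v)$.
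\item[(c)] Fix $e\in\Z_q^m$. Let $A,B_1,\dots,B_L\in\Z_q^{\lambda\times m}$ and $R_1,\dots,R_L\in\{\pm1\}^{m\times m}$ be independent and uniform. Then $(A,(AR_i,R_i^\top e)_{i\le L})$ is close to $(A,(B_i,R_i^\top e)_{i\le L})$.
\end{enumerate}
\end{lem}

In the terminology of \cite{ABB}, part (a) is $\mathsf{TrapGen}$ and $\mathsf{SampleLeft}$. These need Gaussian parameter $O(\sqrt m)\cdot\omega(\sqrt{\log m})$. Part (b) is $\mathsf{SampleRight}$, used with the short basis for the kernel of $G$ from \cite{MP}. It needs parameter $O(m^3)\cdot\omega(\sqrt{\log m})$. Our parameter $m^4$ exceeds both. Part (c) is the leftover hash lemma of \cite{ABB}, which needs $m>(\lambda+1)\log_2q+\omega(\log\lambda)$.

Define the decoding function $\varphi:\Z\to\{-1,0,1\}$ by
\[
\varphi(t)=\begin{cases}g(\mu)&\text{if }t\bmod q\text{ is within $E$ of $\mu\Delta$ or of $-\mu\Delta$, for some }\mu\in[2\lambda],\\0&\text{otherwise.}\end{cases}
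\]
These intervals are disjoint and do not contain zero. So $\varphi$ is even and $q$-periodic, and $\varphi(0)=0$. It has mean zero over $\Z_q$, because $\sum_\mu g(\mu)=0$.

\begin{lem}\label{lem:vote}
Fix a valid key $u$ with tag $z$, an attribute $K$ and a topic $\mu$. For $c\sim\Enc(K,\mu)$,
\[
\Ex[g(\mu)\varphi(\ip uc)]\ge\Pr[\sigma=\ip zK].
\]
The right side is at least $1/q$ if $|\ip zK|>\lambda^2$.
\end{lem}
\begin{proof}
Condition on all the randomness of $\Enc$ except $s$. If $\sigma=\ip zK$, or if $Gk'=0\bmod q$, then \eqref{eq:dec} gives $\varphi(\ip uc)=g(\mu)$. Otherwise the last term of \eqref{eq:dec} is uniform in $\Z_q$, since $q$ is prime. In that case the conditional mean is zero.
\end{proof}

\begin{lem}\label{lem:hide}
Fix an attribute $K$, a topic $\mu$, and polynomially many tags $z$, each with $|\ip zK|\le\lambda^2$. Given $\pp$ and a key for each tag, polynomially many independent samples from $\Enc(K,\mu)$ are indistinguishable from as many samples from $\Enc(K,1)$.
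\end{lem}
\begin{proof}
Encryption needs only $\pp$. So by a hybrid argument it suffices to treat one ciphertext. Fix its shift $\sigma$. Every tag then has $\ip z{\tilde K}=\ip zK-\sigma\ne0$. We make three changes, each of negligible total variation.

First, draw each key from the exact distribution $\calD([A|B_z],v)$, and then make $A$ uniform. Both are allowed by Lemma~\ref{lem:lattice}(a). The keys are now a randomized function of $\pp$ alone, which we define arbitrarily in the negligible event that $A$ has rank less than $\lambda$.

Second, set $B_i=AR_i-\tilde K_iG$, where the $R_i$ are the matrices used in the ciphertext. The ciphertext involves $R_i$ only through $R_i^\top e$, so Lemma~\ref{lem:lattice}(c) applies.

Third, observe that now $B_z=AR_z-\ip z{\tilde K}G$, where $R_z=\sum_iR_iZ(z_i)$ has operator norm at most $Lm^2\le m^3$. So we may sample all the keys efficiently by Lemma~\ref{lem:lattice}(b).

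Write $c_*=\ip vs+e_*$ and $c'=A^\top s+e$. The ciphertext now equals
\[
(c_*+\mu\Delta,\ c',\ R_1^\top c',\dots,R_L^\top c').
\]
The whole experiment is thus an efficient function of $(v,A,c_*,c')$, which is a list of $m+1$ LWE samples. By Assumption~\ref{as:lwe} we may replace $(c_*,c')$ by a uniform vector. After that, the experiment does not depend on $\mu$.
\end{proof}

\subsection{The lower bound for private algorithms}

Let $\bar\chi$ be the law of a sum of $\lambda$ independent draws from $\chi$. It is supported on $[-\lambda^2,\lambda^2]$. For an attribute $K$, define a distribution $\nu_K$ on tags as follows. Draw $\zeta$ and $\alpha$ uniformly, and choose $\zeta_0$ so that $\ip zK$ equals an independent draw from $\bar\chi$. The density of $\nu_K$ with respect to a uniform tag is $\omega(\ip zK)$, where $\omega(t)=q\bar\chi(t)$. For uniform $t\in\Z_q$,
\begin{equation}\label{eq:omega}
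\Ex\,\omega(t)=1,\qquad\Ex(\omega(t)-1)^2\le q .
\end{equation}

We next define tags that are useless for exponentially many attributes at once. Draw a uniform secret $S=(\kappa_0,s_0,\dots,s_\lambda)$ with $\kappa_0\in\Z_q$ and $s_i\in\Z_q^\lambda$. For $r\in\{0,1\}^\lambda$, let
\[
K_r=\Big(\kappa_0,\,1,\,r,\,-s_0-\sum_{i=1}^\lambda r_is_i\Big).
\]
A \emph{marked} tag is obtained by drawing a uniform $\alpha$ and independent $e_{i,0},e_{i,1}\sim\chi$ for $i\in[\lambda]$, and setting
\[
\zeta_i=\ip{s_i}\alpha+e_{i,1}-e_{i,0}\quad(i\in[\lambda]),\qquad
\zeta_0=\ip{s_0}\alpha-\kappa_0+\sum_{i=1}^\lambda e_{i,0}.
\]
Substituting gives, for every $r$,
\begin{equation}\label{eq:marked}
\ip z{K_r}=\sum_{i=1}^\lambda e_{i,r_i}.
\end{equation}
Each attribute thus uses one error from each pair. The unused errors hide the rest of the tag.

\begin{lem}\label{lem:marked}
For $n=\poly(\lambda)$, the following two distributions are indistinguishable:
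\begin{enumerate}
\item[(i)] $K_r$ and $n$ independent marked tags, for uniform $S$ and $r$;
\item[(ii)] a uniform attribute $K$ and $n$ independent tags from $\nu_K$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $s_0$ is uniform, $K=K_r$ is a uniform attribute independent of $s_1,\dots,s_\lambda$. For each tag, put $\hat e_i=e_{i,r_i}$ and $e_i'=(1-2r_i)e_{i,1-r_i}$. As $\chi$ is symmetric, these are independent draws from $\chi$, whatever the value of $r$. We have
\[
\zeta_i=\big[\ip{s_i}\alpha+e_i'\big]+(2r_i-1)\hat e_i .
\]
By \eqref{eq:marked}, $\zeta_0$ is the solution of $\ip zK=\sum_i\hat e_i$. So (i) can be generated efficiently from the vectors $\alpha$ and the bracketed terms, by sampling $K$ and the $\hat e_i$ independently.

The bracketed terms are LWE samples for $\lambda$ independent secrets. We replace them by uniform values, one secret at a time. In each of these steps the reduction takes the vectors $\alpha$ from its challenge and samples the other secrets itself. At the end, $(\zeta,\alpha)$ is uniform and independent of $K$ and the $\hat e_i$. This is distribution (ii).
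\end{proof}

\begin{lem}[Tracing]\label{lem:trace}
Let $n=\poly(\lambda)$ and $\eps\le\lambda/4$. Let $\calB$ be an efficient $(\eps,\delta)$-DP algorithm that maps $n$ tags to a randomized circuit $F$ from attributes to $\{\pm1\}$. For $0\le j\le n$, let $p_j=\Ex F(K)$ when $K$ is uniform, the first $j$ tags are drawn from $\nu_K$, and the others are uniform. Then
\[
|p_0-p_n|\le2n\delta+\negl(\lambda).
\]
\end{lem}
\begin{proof}
It suffices to show $|p_j-p_{j-1}|\le2\delta+\negl(\lambda)$ for each $j\ge1$. Call the $j$th tag $z$. In both experiments, replace $K$ and the first $j-1$ tags by $K_r$ and marked tags. We still draw $z$ from $\nu_{K_r}$ in experiment $j$, and uniformly in experiment $j-1$. The rest of each experiment is efficient. So by Lemma~\ref{lem:marked}, the new means $p_j'$ and $p_{j-1}'$ differ negligibly from the old ones.

From now on, all expectations refer to the modified experiment $j-1$. There $z$ is uniform, and $r$ is independent of $(S,z,F)$. Let $\bar F\in[-1,1]$ be the mean of $F$ over its own coins. Changing the measure of $z$ and averaging over $r$ gives
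\[
p_j'-p_{j-1}'=\Ex\,\Gamma(F,z),\qquad
\Gamma(F,z):=2^{-\lambda}\sum_r\bar F(K_r)\big(\omega(\ip z{K_r})-1\big).
\]

Fix $S$. For $r\ne r'$, the vectors $(1,r)$ and $(1,r')$ are linearly independent over $\Z_q$. They are the coefficients of $(\zeta_0,\zeta)$ in $\ip z{K_r}$ and $\ip z{K_{r'}}$. Hence, for a uniform tag, the values $\ip z{K_r}$ are uniform and pairwise independent. Together with \eqref{eq:omega}, this shows that whenever $z$ is independent of $(S,F')$,
\begin{equation}\label{eq:sound}
\Ex|\Gamma(F',z)|\le\big(\Ex\,\Gamma(F',z)^2\big)^{1/2}\le\sqrt{q2^{-\lambda}} .
\end{equation}

To apply privacy, we truncate $\Gamma$. Let $\mathbf 1$ be the constant circuit. Since $\omega\ge0$,
\[
|\Gamma(F,z)|\le2^{-\lambda}\sum_r\big(\omega(\ip z{K_r})+1\big)=2+\Gamma(\mathbf 1,z).
\]
Therefore $|\Gamma(F,z)|\le\min\{|\Gamma(F,z)|,2\}+|\Gamma(\mathbf 1,z)|$.

Let $F'$ be the output of $\calB$ when $z$ is replaced in its input by an independent uniform tag. Condition on $S$ and on all the tags. The truncated statistic is then a fixed function of the output of $\calB$, with values in $[0,2]$. Integrating the privacy inequality over its level sets, and then removing the conditioning, gives
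\[
\Ex\min\{|\Gamma(F,z)|,2\}\le e^\eps\,\Ex|\Gamma(F',z)|+2\delta .
\]
Now apply \eqref{eq:sound} to $F'$ and to $\mathbf 1$. We obtain
\[
|p_j'-p_{j-1}'|\le2\delta+(e^\eps+1)\sqrt{q2^{-\lambda}} .
\]
The last term is negligible, because $1/4<(\ln2)/2$.
\end{proof}

The following form of the lower bound serves all three theorems.

\begin{prop}\label{prop:lower}
Define $\tau$ with any $P=\poly(\lambda)$. Let $\Psi$ be an efficient randomized map on inputs, and let $\Psi\tau$ be the law of $(\Psi(x),y)$ for $(x,y)\sim\tau$. Let $n=\poly(\lambda)$ and $\eps\le\lambda/4$. Suppose an efficient $(\eps,\delta)$-DP algorithm $\calA$ receives $n$ examples from $\Psi\tau$, and also receives $(\pp,g)$ as public input. Then its expected error on $\Psi\tau$ is at least $1/2-n\delta-\negl(\lambda)$.
\end{prop}
\begin{proof}
Define $\calB$ as follows. It samples $\pp$, the trapdoor and $g$. It turns each input tag into an example from $\Psi\tau$, conditioned on having that tag. It runs $\calA$ on these examples to obtain a classifier $f$. It outputs the circuit $F$ that, given $K$, samples an example $(x,y)$ from $\Psi\tau$ conditioned on having attribute $K$, and returns $yf(x)$.

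This algorithm is efficient. If we fix all its coins except those of $\calA$, then each tag affects one example, and $F$ is a function of $f$. So $\calB$ is $(\eps,\delta)$-DP, and Lemma~\ref{lem:trace} applies.

In experiment $0$, the training and test examples are independent draws from $\Psi\tau$. Thus $p_0=1-2\,\Ex\,\err_{\Psi\tau}(f)$.

In experiment $n$, all training tags satisfy $|\ip zK|\le\lambda^2$. So does the tag of the test example, for which $\ip zK=0$. Condition on these $n+1$ tags, on $K$, on $g$ and on the test topic $\mu$. All of these are independent of $\pp$ and the trapdoor. The prediction $f(x)$ can now be generated efficiently from $\pp$, the $n+1$ keys and the $P$ test ciphertexts, because the training ciphertexts need only $\pp$.

By Lemma~\ref{lem:hide}, the mean of $f(x)$ changes negligibly if the test ciphertexts encrypt $1$ instead of $\mu$. After this change, $\mu$ is independent of $(g,f(x))$. Since $g$ sums to zero, $g(\mu)f(x)$ then has mean zero. Hence $|p_n|\le\negl(\lambda)$, and so $p_0\le2n\delta+\negl(\lambda)$.
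\end{proof}

\subsection{The features after one gradient step}

Let $Q=q^2$. If $\|u\|_1\le q$, then $|\ip u{x_i}|\le Q$ for every patch of every $x\in\calX$.

\begin{lem}\label{lem:features}
Fix a public example $(x^0,y^0)\in\calX\times\{\pm1\}$ whose patches sum to a vector $u$ with $\|u\|_1\le q$. With probability $1-e^{-\Omega(q)}$ over the initialization, the pretrained features $h=(h_1,\dots,h_N)$ satisfy the following.
\begin{enumerate}
\item[(a)] $\|h(x)\|_2\le q^9$ for all $x\in\calX$.
\item[(b)] For every $\psi:\Z\to[-1,1]$ that vanishes on $t\le0$, there is $a$ with $\|a\|_1\le16q^2$ such that
\[
\Big|\ip a{h(x)}-\frac1M\sum_{i=1}^M\psi(\ip u{x_i})\Big|\le\frac{16}{q^2}\qquad\text{for all }x\in\calX .
\]
\end{enumerate}
\end{lem}
\begin{proof}
In this proof $w_j,b_j,a_j$ denote initial values. Except with probability $e^{-\Omega(q)}$, each parameter is within $q$ standard deviations of zero. On that event, $|\ip{w_j}{x_i}|\le q^{-4}$ for every possible patch. Also $|f_\theta(x^0)|\le Nq^{-9}(q^{-4}+qM)<1$, so the hinge loss is in its linear range.

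Put $\gamma_j=-y^0q^{10}a_j$, which is a standard Gaussian. Let $I_j$ be the set of patches of $x^0$ on which neuron $j$ is active. The gradient step is
\[
w_j\mapsto w_j-\gamma_j\sum_{i\in I_j}x_i^0,\qquad b_j\mapsto b_j-\gamma_j|I_j| .
\]
Afterwards, every pre-activation has magnitude at most $q^{-4}+Mq^4/4+2qM\le q^7$. Since $\sqrt N=q^2$, this proves (a).

For (b), put $\beta_j=b_j/\gamma_j-M$. Consider the $2(Q+1)$ intervals
\[
[l+\tfrac18,\,l+\tfrac14]\quad\text{and}\quad[l+\tfrac34,\,l+\tfrac78],\qquad l=0,\dots,Q .
\]
Say that neuron $j$ \emph{fills} one of them if $\gamma_j\in[1,2]$ and $\beta_j$ lies in it. Given $\gamma_j\in[1,2]$, this asks $b_j$ to lie in a subinterval of $[M,4M]$ of length at least $1/8$. So each neuron fills a given interval with probability $\Omega(1/M)$, independently of the other neurons. Since $N/M=\Omega(q)$, all the intervals are filled except with probability $e^{-\Omega(q)}$. Choose one neuron for each.

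A chosen neuron has $b_j\ge M$, so it is active on all patches of $x^0$. Its new filter is $w_j-\gamma_ju$, and its new bias is $\gamma_j\beta_j$. On a patch with $\ip u{x_i}=t$, its output is therefore within $q^{-4}$ of $\gamma_j\relu(\beta_j-t)$.

Let $\beta<\beta'$ be the two chosen values in $(l,l+1)$. For every integer $t$,
\[
\frac{\relu(\beta'-t)-\relu(\beta-t)}{\beta'-\beta}=\mathbb 1[t\le l].
\]
For every integer $t\le Q$,
\[
\psi(t)=\sum_{l=1}^Q\psi(l)\big(\mathbb 1[t\le l]-\mathbb 1[t\le l-1]\big).
\]
Each indicator has total coefficient at most $2$ in magnitude. Since $\beta'-\beta\ge1/2$ and $\gamma_j\ge1$, each chosen neuron receives a weight of magnitude at most $4$. Give the other neurons weight zero. Then $\|a\|_1\le8(Q+1)\le16q^2$, and the error on each patch is at most $q^{-4}\|a\|_1$. Averaging over the patches proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

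\mypar{Proof of (1) for $\calA_{priv}$} Apply Proposition~\ref{prop:lower} with $\Psi$ equal to the identity.

\mypar{Proof of (1) for $\calA_{pub}$} The topics form $\lambda$ pairs $\{2t-1,2t\}$. With probability at least $1-n_{pub}/\lambda$, no training topic lies in the pair of the test topic. The inputs do not depend on $g$. So on this event the test label is a uniform sign, independent of the training set and the test input. The prediction is then wrong with probability $1/2$.

\mypar{Proof of (2)} Privacy follows from Lemma~\ref{lem:sgd}, since only the last step of $\calA_{mixed}$ uses private data.

The patches of the public example sum to its key $u$. Let $z$ be the tag of this key. Condition on the public example and the initialization. Except with negligible probability, $u$ is valid and the conclusions of Lemma~\ref{lem:features} hold. Assume that this is so.

Apply that lemma to $\psi(t)=\varphi(t)\mathbb 1[t>0]$, and set $a^*=10q\,a$. Then $\|a^*\|_2\le160q^3\le q^4$. For a fresh example $(x,y)$ with ciphertexts $c_1,\dots,c_P$, put
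\[
Y=\frac1P\sum_{i=1}^Py\,\varphi(\ip u{c_i}).
\]
We have $\psi(t)+\psi(-t)=\varphi(t)$. The first patch of $x$ contributes at most $1$ in magnitude to the sum in Lemma~\ref{lem:features}(b). Hence
\begin{equation}\label{eq:margin}
y\ip{a^*}{h(x)}\ge10q\cdot\frac{PY-1}{2P+1}-\frac{160}q .
\end{equation}
So the hinge loss of $a^*$ is zero if $Y\ge1/(2q)$. It is at most $5$ if $Y\ge-1/(2q)$, and it is always at most $10q$.

Given the attribute $K$ and the topic, the terms of $Y$ are i.i.d.\ and lie in $[-1,1]$. By Lemma~\ref{lem:vote}, their mean is nonnegative, and it is at least $1/q$ if $|\ip zK|>\lambda^2$. By Hoeffding's inequality, $Y$ falls more than $1/(2q)$ below its mean with probability at most $e^{-P/(8q^2)}=e^{-q/8}$. Finally, $\ip zK$ is uniform in $\Z_q$. Therefore
\[
\calL(a^*)\le5\cdot\frac{2\lambda^2+1}q+10q\,e^{-q/8}=O(\lambda^2/q).
\]

As a function of the output layer, the hinge loss is convex and $q^9$-Lipschitz. Lemma~\ref{lem:sgd} gives
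\[
\Ex\,\calL(\bar a)\le\calL(a^*)+\frac{q^8}{2q^{-19}q^{28}}+q^{-19}q^{18}=O(\lambda^2/q).
\]
Classification error is at most the hinge loss, and it is at most $1$ on the negligible event that we excluded. The expected error is thus $O(\lambda^2/q)+\negl(\lambda)=O(1/\lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm:ood}}

Let $\Psi$ replace the first patch by zero with probability $1-\rho$, and set $\tau_{priv}=\Psi\tau$. Define $\tau_{near}$ by always replacing the first patch by zero. Define $\tau_{far}$ by keeping only the first patch, setting the others to zero, and using the label $1$.

The distance between $\tau_{near}$ and $\tau_{priv}$ is at most $\rho$. Since $A$ has rank $\lambda$, a ciphertext is zero with probability at most $q^{-\lambda}$. This gives the bound for $\tau_{far}$.

\mypar{Proof of (1)} Examples from $\tau_{near}$ can be sampled efficiently from $(\pp,g)$. So the first claim follows from Proposition~\ref{prop:lower}. For the second, $g$ is independent of the examples from $\tau_{far}$, the test input and the test topic. So the test label is a uniform sign independent of the prediction.

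\mypar{Proof of (2)} The proof of Theorem~\ref{thm:main}(2) uses only that the public patches sum to a valid key, whatever the public label. Also, \eqref{eq:margin} holds whatever the first patch of the fresh example is. That proof therefore applies unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:fc}}

In this subsection, take
\[
P=N=q^{27},\qquad\Lambda=q^{29},\qquad\rho=q^{-39},\qquad n_{pub}=q^{52}.
\]
Let $\tau'=\Psi\tau$, where $\Psi$ outputs a vector made of $P$ blocks of length $d+5$.
\begin{itemize}
\item With probability $1-\rho$, it outputs a \emph{ciphertext input}, whose $i$th block is $(c_i,1,0,0,0,0)$.
\item With probability $\rho$, it outputs a \emph{key input}. One uniformly chosen block equals $\Lambda\cdot(u,-\beta,\pi)$, and the others are zero. Here $\beta$ is uniform on $\{-Q-1,\dots,Q-1\}$, and $\pi\in\Z^4$ is chosen so that $\|(u,-\beta,\pi)\|_2=2Q$.
\end{itemize}
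The vector $\pi$ exists by the four-square theorem, and exhaustive search finds it in time $\poly(q)$. Every key input has Euclidean norm $2q^{31}$. Every ciphertext input has $\ell_1$ norm at most $q^{29}$.

\mypar{Proof of (1)} The first claim is Proposition~\ref{prop:lower}. The second holds because $g$ is independent of all inputs and topics.

\mypar{Proof of (2)} Initialize with standard deviation $q^{-63}$ for the coordinates of $w_j$, $2q^{-32}$ for $b_j$, and $1$ for $a_j$. Take a step of size $n_{pub}/\Lambda$ on the average public loss.

Except with probability $e^{-\Omega(q)}$, each initial parameter is within $q$ standard deviations of zero. On that event, every initial pre-activation on the support of $\tau'$ has magnitude at most $1/\Lambda$. So $|f_\theta|\le Nq/\Lambda<1$, and the hinge loss is in its linear range. The step then adds $(a_j/\Lambda)\sum_i y_i(x_i,1)$ to $(w_j,b_j)$, where the sum is over the public examples $(x_i,y_i)$ that activate neuron $j$. On the same event, $|\ip{w_j}x|\le q^{-33}$ for every ciphertext input $x$.

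\emph{Each public key gets its own neuron.} Let $n'$ be the number of public key inputs. Its mean is $q^{13}$. With probability $1-O(1/q)$, we have $q^{13}/2\le n'\le2q^{13}$ and these inputs occupy distinct blocks. Fix public data with these properties, and number the key inputs $1,\dots,n'$. They are orthogonal and have equal norm. So for each $j$, the variables
\[
X_0=-b_j/(2q^{-32}),\qquad X_i=\ip{w_j}{x_i}/(2q^{-32})\quad(1\le i\le n')
\]
are independent standard Gaussians. Say that neuron $j$ is \emph{assigned} to $i$ if
\[
X_i>X_0>\max\Big\{1,\max_{i'\notin\{0,i\}}X_{i'}\Big\}\qquad\text{and}\qquad y_ia_j\in[1,2].
\]
By symmetry, $X_i$ and $X_0$ are the largest and second largest of these variables with probability $1/(n'(n'+1))$. The remaining $n'-1$ variables are all below $1$ with probability at most $0.9^{n'-1}$. So neuron $j$ is assigned to $i$ with probability $\Omega(q^{-26})$. Since $N=q^{27}$, every $i$ has an assigned neuron except with probability $e^{-\Omega(q)}$. Choose one for each $i$.

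Let $\mathcal G$ be the intersection of the events so far, so that $\Pr[\mathcal G]=1-O(1/q)$. On $\mathcal G$, the neuron assigned to $i$ has $b_j<-2q^{-32}$. No ciphertext input activates it, and $x_i$ is the only key input that does. Write $\gamma_i=y_ia_j$. After the step, its output on a ciphertext input is within $3/\Lambda$ of
\[
\gamma_i\,\relu(\ip{u_i}{c_{(i)}}-\beta_i).
\]
Here $u_i$ and $\beta_i$ come from $x_i$, and $c_{(i)}$ is the ciphertext in the block that $x_i$ occupies. Its output on any input in the support of $\tau'$ is at most $q^{34}$.

\emph{A good output layer.} Let $\tilde\varphi$ equal $\varphi$ on $[-Q,Q]$ and zero elsewhere. Put
\[
V(\beta)=(2Q+1)\big(\tilde\varphi(\beta+1)-2\tilde\varphi(\beta)+\tilde\varphi(\beta-1)\big).
\]
Summing these second differences twice shows that, for integers $|t|\le Q$,
\begin{equation}\label{eq:second}
\Ex_\beta\big[V(\beta)\relu(t-\beta)\big]=\varphi(t).
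\end{equation}
Let $a^*$ give weight $4qV(\beta_i)/(n'\gamma_i)$ to the neuron chosen for $i$, and zero to the other neurons. Then $\|a^*\|_1\le16q(2Q+1)\le q^4$. For a fresh ciphertext input $x$ with label $y$, on $\mathcal G$ we have
\[
y\ip{a^*}{h(x)}\ge\frac{4q}{n'}\sum_{i=1}^{n'}Y_i-\frac{3q^4}\Lambda,\qquad
Y_i:=y\,V(\beta_i)\,\relu(\ip{u_i}{c_{(i)}}-\beta_i).
\]

To bound this sum, condition only on $n'$, on the distinct blocks, and on the attribute $K$ and topic of the fresh example. The $Y_i$ are then i.i.d., and $|Y_i|\le4(2Q+1)^2\le q^5$. The tag $z$ of $u_i$ is uniform, so the shift of $c_{(i)}$ equals $\ip zK$ with probability $1/q$. An invalid key is zero and contributes $\varphi(0)=0$ on average. By \eqref{eq:second} and Lemma~\ref{lem:vote}, $\Ex Y_i\ge(1-\negl(\lambda))/q$.

Since $n'\ge q^{13}/2$, Hoeffding's inequality shows that the average of the $Y_i$ is at least $1/(2q)$, except with probability $e^{-\Omega(q)}$. When this and $\mathcal G$ both hold, the hinge loss of $a^*$ is zero. On $\mathcal G$, that loss is at most $1+q^{38}$ on every input in the support, including key inputs. Hence
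\[
\Ex\big[\mathbb 1_{\mathcal G}\,\calL(a^*)\big]\le(1+q^{38})\big(\rho+e^{-\Omega(q)}\big)=O(1/q).
\]

\emph{Fine-tuning.} On $\mathcal G$, all pretrained parameters are bounded by a fixed polynomial in $q$. So $\|h(x)\|_2\le C$ on the support of $\tau'$, for a fixed $C=\poly(q)$. Apply Lemma~\ref{lem:sgd} with $\eta=1/(qC^2)$ and $T=q^{10}C^2$. Fine-tuning is $(\eps,\delta)$-DP, and on $\mathcal G$ its expected loss exceeds $\calL(a^*)$ by $O(1/q)$. Outside $\mathcal G$, the classification error is at most $1$. The expected error is therefore $O(1/q)=O(1/\lambda)$. \qed

\end{document}
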